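# Topology-Independent Plug-and-Play Stability Fails for Every Droop-Type Device in AC Grids with Zero-Injection Nodes and Mixed R/X Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plug-and-play grid code should keep an AC grid stable however its compliant devices and lines are interconnected. We show that this cannot be achieved with droop-type devices once arbitrary networks with zero-injection nodes and two different $R/X$ ratios are permitted. The result covers every balanced, finite-dimensional device that has no angle reference, runs stably on a local $RL$ load, and has a frequency with non-zero sensitivity to that load. Given any two $RL$ line segments with different $R/X$ ratios, at most four copies of the device can be connected into a small-signal unstable grid using only these segments. Each copy keeps its operating point, the loads change arbitrarily little, and all voltages in the connecting network are arbitrarily close to one phasor. The connections are weak and the instability is slow; in this regime the number four is optimal. The cause is that a passive network can amplify differences in complex marginal loss factors without amplifying differences in voltage. We then show that, once these loss factors are supplied, sufficient node-by-node conditions exclude unstable low-frequency modes in grids with dynamic lossy lines, zero-injection nodes and no stiff voltage source.

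## I. Introduction

Decentralised stability conditions aim to replace system-wide studies of AC grids with tests on individual components. Hallinan and Lestas [1], [2] give a general framework of this kind, which admits detailed device models and unstable subsystems. Their work leaves two matters open. Without a stiff voltage source, the lowest frequencies need a centralised check, although they argue that this can usually be omitted at ordinary operating points. Nodes with zero current injection, such as line junctions, are deferred to future work.

Both matters lead to one question. Can a device be designed so that any network of ordinary lines, at an ordinary operating point, is stable? Existing results suggest that it might. Niehues et al. [3] obtain local conditions for loaded networks with a uniform $R/X$ ratio. Vorobev et al. [4] obtain certificates for every topology and a range of $R/X$ ratios, leaving their dependence on the operating point for further study.

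We show that the answer is negative for every droop-type device, whatever its controller. At most four copies, joined by a weak $RL$ network with zero-injection nodes and two $R/X$ ratios, can be unstable at an arbitrarily flat voltage profile (Theorem 5). A guarantee of the kind in [4] therefore cannot be extended to a range of bus angles, however narrow. Moreover, any stable grid without an angle reference that meets a three-bus non-degeneracy condition can be destabilised by weakly connecting one more source, even an ideal one (Theorem 4).

The proof identifies the missing information. It is one complex number per node: the sensitivity of the grid frequency to load at that node. When these numbers are supplied, a lossy network satisfies the same quadratic identity as a lossless one. This gives sufficient local conditions that reach zero frequency and allow zero-injection nodes (Theorem 8 and Corollary 9).

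Earlier negative results concern particular methods or models. Converter admittances fail passivity and sectoriality tests at low frequencies [5], [6]. Transfer conductances can destabilise swing equations and obstruct energy functions [7], [8], and some consensus protocols lose stability as the network grows [9]. The obstruction here is an actual instability, needs only four devices, and applies to controllers of any order.

Three ingredients are classical. Passive networks without resonance can have voltage gain above one [10]. Weakly coupled oscillators reduce to phase equations [11]. Weighting by a left null vector symmetrises the analysis of directed Laplacians [12].

Section II collects background, and Section III gives the model. Section IV presents the impossibility results, and Section V the local conditions. Section VI contains an example, and Section VII concludes. Proofs are in the Appendix.

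## II. Mathematical Background

### A. Notation and Definitions

We write $\mathbb C_+$ for the open right half-plane, $\sigma(A)$ for the spectrum, $\mathrm{He}\,A=(A+A^*)/2$, and $e_1,e_2$ for the standard basis of $\mathbb R^2$. Balanced signals are written as complex numbers in a common $DQ$ frame rotating at $\omega_0$. In transfer matrices, $\mathbb C$ is identified with $\mathbb R^2$. Deviations from equilibrium carry the prefix $\Delta$.

**Definition 1.** A *mode* is a number $s$ for which the linearised equations have a non-zero solution proportional to $e^{st}$. A grid without an angle reference is *stable* if it has a simple mode at the origin and all other modes have negative real part. A grid is *unstable* if it has a mode in $\mathbb C_+$.

### B. Matrix Results

**(F1)** Let $0$ be a semisimple eigenvalue of $L^0$. Let the columns of $E$ and the rows of $\Xi$ be bases of its right and left eigenspaces, with $\Xi E=I$. The eigenvalues of $L^0+\zeta L^1$ that tend to zero with $\zeta$ are $\zeta\ell+o(\zeta)$, where $\ell\in\sigma(\Xi L^1E)$ [13, Ch. II].

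**(F2)** A real matrix with zero row sums, non-positive off-diagonal entries and a strongly connected graph has a simple zero eigenvalue. Its other eigenvalues lie in $\mathbb C_+$. This follows from the Gershgorin and Perron–Frobenius theorems.

**(F3)** Kron reduction of a connected network with positive weights gives a connected network with non-negative weights. Its quadratic form is the minimum of the original form over the eliminated values [14].

## III. Grid Model

### A. Units and Loss Factors

**Definition 2.** A *unit* is a balanced, finite-dimensional system of devices, lines and loads, with some buses designated as terminals, such that:

1. With no current drawn from the terminals, it has a stable equilibrium at frequency $\omega_0$, with terminal voltages $v_k\neq0$ and a rational small-signal impedance, $\Delta v=-Z(s)\Delta i$.
2. It has no angle reference: rotating all signals by a fixed angle maps solutions to solutions.
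3. Each terminal carries a series $RL$ load, with $R,X>0$, whose parameters may be adjusted slightly.

A unit may be one inverter or machine with its local load, or an entire grid. The eigenvector of its mode at the origin is a rotation, which appears at the terminals as $jv$. Hence there are unique $w_k\in\mathbb C$ such that, for every current vector $\iota$,

$$
Z(s)\iota=\frac{jv}{s}\,\Re\Big(\sum_k w_k\iota_k\Big)+\mathcal O(1),\qquad s\to0. \tag{1}
$$

Put $\lambda_k=w_k/\bar v_k$. By (1), small additional loads change the steady-state frequency by

$$
\Delta\omega=-\sum_k\big(\Re\lambda_k\,\Delta P_k+\Im\lambda_k\,\Delta Q_k\big).
$$

Up to a common scale, these sensitivities are the marginal loss factors for active and reactive power. We call $\lambda_k$ the *loss factor* at terminal $k$. A unit is of *droop type* if $\lambda_k\ne0$ at some terminal.

Rotating a unit leaves its loss factors unchanged. A stiff voltage source satisfies (1) with $Z=0$ and $w=0$.

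### B. Tie Networks

Fix two series $RL$ line segments whose admittances at $\omega_0$ are

$$
y_i=\frac1{R_i+jX_i},\qquad R_i,X_i>0,\qquad \frac{R_1}{X_1}\neq\frac{R_2}{X_2}.
$$

Their electromagnetic dynamics are retained.

A *weighted network* has no shunts, and each branch is a positive multiple of one of the two segment admittances. Every node is connected to a terminal, and all non-terminal nodes have zero injection. In a *tie network*, each branch is a single segment. A branch of weight $1/n$ is equivalent to $n$ segments in series.

Let $Y$ be the admittance matrix at $\omega_0$, Kron-reduced to the terminals. It is complex symmetric, and the network draws the equilibrium currents $Yv$. When connecting units, we subtract $(Yv)_k/v_k$ from the load admittance at each unit terminal $k$. For a weak network this is a small change of $R$ and $X$. Every device then sees its original voltage and current, so its linearisation is unchanged.

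**Definition 3.** Such an interconnection through a tie network is *$\varepsilon$-benign* if:

1. the changes in load admittance, the equilibrium tie currents, and the $H_\infty$ norm of the Kron-reduced tie admittance are all smaller than $\varepsilon$;
2. every voltage in the tie network is within $\varepsilon$ of the convex hull of the terminal voltages.

### C. Slow Modes

Index the units and stiff sources by $a,b$, with terminal vectors $v_a,w_a$. Define the real *phase matrix* $L$ by

$$
L_{ab}=\Re\big(j\,w_a^TY_{ab}v_b\big)\quad(a\ne b),\qquad L\mathbf 1=0. \tag{2}
$$

The next lemma is a linear form of phase reduction [11].

**Lemma 1.** *Multiply all weights of a weighted network by $\mu>0$. For each non-zero $\ell\in\sigma(L)$, the interconnection has a mode $s=-\mu\ell+o(\mu)$ as $\mu\to0$.*

*Suppose also that there is no stiff source, and that each unit has a state-space model with its terminal currents as inputs. If zero is a simple eigenvalue of $L$ and all others lie in $\mathbb C_+$, the interconnection is stable for small $\mu$.*

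*Proof.* See Appendix A.

## IV. Unstable Interconnections

### A. Assigning the Loss Factor at a Node

Join a new node to two existing nodes by admittances $y$ and $y'$. If loading is neglected, its voltage is $tv+(1-t)v'$, where $t=y/(y+y')$. By reciprocity, current drawn there is supplied in the proportions $t$ and $1-t$. Thus $w$ obeys the same rule as $v$.

Branches of the same type give any $t\in(0,1)$. One branch of each type gives

$$
t_*=\frac{y_1}{y_1+y_2}\notin\mathbb R .
$$

A *cascade* is a finite sequence of such nodes, each joined to two earlier nodes or terminals. The rule above assigns each node an *ideal value* $(v,w)$. A single terminal counts as a cascade.

**Lemma 2.** *Suppose that three terminal pairs satisfy*

$$
\det\begin{bmatrix}1&v_1&w_1\\1&v_2&w_2\\1&v_3&w_3\end{bmatrix}\ne0. \tag{3}
$$

*Let $\mathcal C=\mathrm{conv}\{v_1,v_2,v_3\}$. There is $v^\circ\in\mathcal C$ such that, for every $w^\circ\in\mathbb C$, some cascade ends at the ideal value $(v^\circ,w^\circ)$ and has all its ideal voltages in $\mathcal C$.*

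*Proof.* See Appendix B.

In particular, one can create a node of ordinary voltage at which additional load raises the frequency. The next lemma accounts for loading.

**Lemma 3.** *Let cascades on disjoint terminal sets $a,b$ end at $(v_a^\circ,w_a^\circ)$ and $(v_b^\circ,w_b^\circ)$. There are weighted networks between these sets whose voltages converge to the ideal voltages of the cascades, and for which (2) gives*

$$
L_{ab}\to-\Re(jy_1w_a^\circ v_b^\circ),\qquad L_{ba}\to-\Re(jy_1w_b^\circ v_a^\circ).
$$

*Proof.* See Appendix C.

### B. Main Results

**Theorem 4.** *Let a unit have three terminals satisfying (3). Take any second unit, or a stiff source at frequency $\omega_0$, at any phase angle. For every $\varepsilon>0$, the two have an unstable $\varepsilon$-benign interconnection.*

*Proof.* See Appendix D.

If the three loss factors are equal and non-zero, (3) says that the voltage phasors are not collinear. This holds whenever they have equal magnitudes and distinct angles. The next theorem requires no such condition.

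**Theorem 5.** *Take any droop-type unit and a terminal with loss factor $\lambda\ne0$, whose voltage is normalised to $1$. Let $\varepsilon>0$. There are $\varepsilon$-benign interconnections at this terminal, with all tie-network voltages within $\varepsilon$ of $1$, of each of the following kinds.*

*(a) An unstable interconnection of at most four copies of the unit.*

*(b) An unstable interconnection of at most three copies and one stiff source.*

*(c) If $\Re(j\lambda y_i)>0$ for $i=1,2$, and $A$ is any real $n\times n$ matrix with zero row sums, an interconnection of $3n$ copies with the following property. For some $T>0$, each non-zero eigenvalue of $A$ is within $\varepsilon$ of $Ts$ for a mode $s$.*

*Proof.* See Appendix E.

Part (c) shows that a flat voltage profile places no restriction on the pattern of slow modes. Growing oscillations occur as well as monotone instabilities.

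**Remark 1.** Theorem 5 rules out every grid code that accepts a droop-type unit together with all its sufficiently benign, nearly flat interconnections. Tighter limits on voltages, angles or loading do not help. Nor do bounds on individual line admittances, since every line is one of two prescribed segments. A minimum grid strength at each device does not help either, since the unit may itself be a strong grid.

**Remark 2.** The constructions use long strings of segments, and their growth rates are small. They limit what can be guaranteed, and do not imply that typical grids are unstable. Theorem 5 does not cover devices with a common angle reference, units with $\lambda=0$, or codes that restrict the passive topology. It is consistent with the stability theorem of [2], which retains a centralised check.

### C. Sharpness

For weak interconnections, every ingredient of Theorem 5(a) is needed.

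**Proposition 6.** *In the setting of Theorem 5, suppose $\Re(j\lambda y_i)>0$ for $i=1,2$. There is $\varepsilon_0>0$, depending only on the arguments of $j\lambda y_1$ and $j\lambda y_2$, with the following property. Join copies of the unit by a connected weighted network whose voltages are all within $\varepsilon_0$ of $1$. Then zero is a simple eigenvalue of $L$, and all others lie in $\mathbb C_+$, in each of these cases:*

1. *only one segment type is used;*
2. *there are no zero-injection nodes;*
3. *all terminal voltages are equal;*
4. *there are at most three copies.*

*Proof.* See Appendix F.

Under the state-space hypothesis of Lemma 1, these interconnections are stable when sufficiently weak.

## V. Low-Frequency Conditions with Loss Factors

We now supply each node with its loss factor and derive a local test. Weak coupling is no longer assumed.

### A. Weighted Network Model

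Consider the $PQ$ model of [2] on a connected network with at least two nodes and non-zero voltages. All nodes are retained. Lines are dynamic and may have any $R/X$ ratios, and passive shunts are allowed. Let

$$
\phi_k=[x_k,u_k]^T=[\Delta\delta_k,\Delta V_k/V_k]^T .
$$

The network matrix $N_{PQ}(s)$ maps these variables to the injections $[\Delta P_k,\Delta Q_k]^T$. The device at node $k$ injects $-K_k(s)\phi_k$. We assume that $K_k$ is real-rational and analytic at zero, and that $K_k(0)e_1=0$, which expresses the absence of an angle reference. Zero-injection nodes have $K_k=0$.

The closed-loop matrix is

$$
M(s)=\oplus_kK_k(s)+N_{PQ}(s).
$$

A uniform rotation lies in the kernel of $M(0)$. Let the blocks $[\Re\lambda_k,\Im\lambda_k]$ form a left null vector, and assume that every $\lambda_k\ne0$. When the mode at zero is simple, these are the loss factors up to a common real multiple.

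Using the $2\times2$ blocks of $N_{PQ}$, define

$$
\Lambda_k=\begin{bmatrix}\Re\lambda_k&\Im\lambda_k\\-\Im\lambda_k&\Re\lambda_k\end{bmatrix},\qquad
N_{kl}=-\Lambda_kN_{PQ}^{(k,l)}\ \ (l\ne k),\qquad
\widetilde K_k=\Lambda_k\Big(K_k+\sum_{\text{all }l}N_{PQ}^{(k,l)}\Big).
$$

From now on, sums over $l$ run over the neighbours of $k$. The equation $M(s)\phi=0$ becomes

$$
\widetilde K_k(s)\phi_k+\sum_lN_{kl}(s)(\phi_k-\phi_l)=0. \tag{4}
$$

For a line with admittance $y_{kl}$ at $\omega_0$, define real numbers by

$$
A_{kl}+jB_{kl}=j\lambda_k\bar v_ky_{kl}v_l,\qquad
c_{kl}=\frac{A_{kl}+A_{lk}}2,\qquad f_{kl}=\frac{B_{kl}-B_{lk}}2,
$$

and put $\nu_k=2\sum_lf_{kl}$ and $\widehat K_k=\widetilde K_k+\nu_ke_1e_2^T$.

**Lemma 7.** *We have $\widehat K_k(0)=\mathrm{diag}(0,\kappa_k)$ for some real $\kappa_k$. For every complex $\phi$,*

$$
\begin{aligned}
&\Re\sum_k\Big(\phi_k^*\sum_lN_{kl}(0)(\phi_k-\phi_l)-\nu_k\bar x_ku_k\Big)\\
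&\qquad=\sum_{\text{lines }kl}\Big(c_{kl}\|\phi_k-\phi_l\|^2-2f_{kl}\Re\big[(\bar x_k-\bar x_l)(u_k+u_l)\big]\Big).
\end{aligned}\tag{5}
$$

*Proof.* See Appendix G.

The right-hand side is the form obtained for a lossless network with synchronising coefficients $c_{kl}$ and active power flows $-f_{kl}$.

### B. Node-Level Conditions

Assume $c_{kl}>0$ on every line. Choose $\eta\in(0,1/3)$ and positive weights $h_k,g_k$, which may depend on $s$. These weights let zero-injection nodes draw on the margins of nearby devices. Define

$$
\begin{aligned}
\alpha_k&=\sum_l\Big[\frac{2f_{kl}^2}{(1-3\eta)c_{kl}}-(1-3\eta)c_{kl}\Big(1-\frac{h_l}{h_k}\Big)\Big],\\
\gamma_k(s)&=\sum_l\Big[\frac{\|N_{kl}(s)-N_{kl}(0)\|^2}{2\eta c_{kl}}-\eta c_{kl}\Big(1-\frac{g_l}{g_k}\Big)\Big],\\
\beta_k(s)&=\frac\eta3\Big(\sum_l\frac{\|N_{kl}(s)\|^2}{c_{kl}}\Big)^{-1},\\
\Pi_k(s)&=\mathrm{He}\,\widehat K_k+\beta_k\widetilde K_k^*\widetilde K_k-\alpha_ke_2e_2^T-\gamma_kI_2 .
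\end{aligned}
$$

The $2\times2$ matrix $\Pi_k$ uses only the device and branches at node $k$, together with $v,\lambda,h,g$ at that node and its neighbours.

**Theorem 8.** *Suppose $c_{kl}>0$ on every line, and let $s$ not be a pole of any $K_k$ or of $N_{PQ}$. If $\Pi_k(s)\ge0$ at every node, and $\Pi_k(s)>0$ at one node at least, then $\det M(s)\ne0$.*

*Proof.* See Appendix H.

No subsystem is assumed to be stable. Near the origin, the test is implied by scalar inequalities. Write

$$
\widehat K_k(s)=\begin{bmatrix}d_ks+m_ks^2+\mathcal O(s^3)&a_ks+\mathcal O(s^2)\\ b_ks+\mathcal O(s^2)&\kappa_k+\mathcal O(s)\end{bmatrix}.
$$

For constant weights $h$, put

$$
q_k=\sum_lc_{kl}(h_k-h_l),\qquad r_k=\sum_l\frac{\|N_{kl}'(0)\|^2}{2\eta c_{kl}}.
$$

**Corollary 9.** *Suppose $c_{kl}>0$ on every line. Suppose there are $t_1,t_2\ge0$ such that every node satisfies, with $\beta_k=\beta_k(0)$,*

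$$
\begin{gathered}
d_k+\eta t_1q_k>0,\qquad \kappa_k>\alpha_k,\\
4(\kappa_k-\alpha_k)\big(\beta_kd_k^2-m_k-r_k+\eta t_2q_k\big)>\big(|a_k|+|b_k|+2\beta_k|d_k\nu_k|\big)^2.
\end{gathered}\tag{6}
$$

*Then $\det M$ has a simple zero at the origin and no other zero in $\{\Re s\ge0,\ |s|\le\min_k\omega_k\}$. Each $\omega_k>0$ depends only on $\eta,t_1,t_2$ and the local data at node $k$.*

*Proof.* See Appendix I.

**Remark 3.** Conditions (6) are feasible on every shunt-free $RL$ topology containing a device, for any $R/X$ ratios. Take zero flow and the droop devices

$$
K_k=\mathrm{diag}\big(s(1+\tau_\omega s)/k_\omega,\ (1+\tau_vs)/k_v\big).
$$

Then $\lambda_k=1$, $c_{kl}>0$ and $f_{kl}=a_k=b_k=0$. Set $h_k=1$ at devices, and solve $q_k=1$ at the other nodes. Those nodes satisfy (6) for $t_1>0$ and large $t_2$. The devices then satisfy (6) for small $k_\omega,k_v$. The inequalities are strict, so they persist under sufficiently light loading.

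**Remark 4.** Computing $\lambda$ and suitable weights is a network-wide task, to be repeated when the dispatch changes. Theorem 5 shows that some information beyond component data and operating limits is unavoidable. The conditions are sufficient only, and any part of the closed right half-plane that they do not cover needs a separate test.

## VI. Case Study: One Zero-Injection Node

At moderate angles, the instability needs only one junction. Take three sources of unit voltage magnitude with the droop law $\Delta\omega=-(\Delta P-\Delta Q)$, so that $\lambda=1-j$. With quasi-static lines and no zero-injection nodes, (F2) shows that such sources are stable on every connected $RL$ network with line angles below $45^\circ$.

Place the sources at nodes 1, 2 and 3. Let node 0 be a stiff source and node 4 a junction. Take

$$
y_{13}=170,\quad y_{23}=-170j,\quad y_{14}=3,\quad y_{24}=-8j,\quad y_{04}=1,
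$$

with $v_0=v_1=v_2=v_4=1$ and $v_3=(15+8j)/17$. The largest line angle is $28.1^\circ$, and no current flows through the junction.

Eliminating node 4 gives the synchronising coefficients $3.6$ between nodes 1 and 2, $1.2$ between nodes 2 and 0, and $-0.15$ between nodes 1 and 0. The three angles obey $\dot x=-L_gx$, where

$$
L_g=\begin{bmatrix}73.45&-3.6&-70\\-3.6&234.8&-230\\-230&-70&300\end{bmatrix},\qquad\det L_g=-975.
$$

The grid is therefore unstable. By continuity, it remains so when every line has positive $R$ and $X$ close to these values.

With the line to the stiff source open, all coefficients are positive and the island is stable. Its loss factors at nodes 1, 2 and 3 are approximately $0.700\lambda$, $0.078\lambda$ and $0.223\lambda$. At the junction, the loss factor is approximately $(0.154+0.205j)\lambda$, a rotation of $53^\circ$. If $\hat y$ is the Thévenin admittance seen by the stiff source, then $\arg(j\lambda\hat y)\approx39^\circ$. The two angles sum to more than $90^\circ$, so closing the line destabilises the island although there is no voltage across it.

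## VII. Conclusion

No droop-type device is stable on all lightly loaded $RL$ networks once zero-injection nodes and two $R/X$ ratios are allowed. At most four copies give a counterexample, and a stiff source does not remove the obstruction. The low-frequency check of [2] therefore cannot be eliminated for this class of networks by better controllers or tighter operating limits.

Supplying the loss factors permits sufficient node-level conditions down to zero frequency. It remains open how conservative these conditions are on practical grids, and which restrictions on the passive topology make the loss factors unnecessary.

## Appendix

### A. Proof of Lemma 1

The weighted network and the load adjustments together draw $\Delta i=\mu H_\mu(s)\Delta v$. The adjusted load admittances are jointly analytic in $(\mu,s)$ near zero. Hence

$$
H_\mu(s)\to H:=Y-\mathrm{diag}\big((Yv)_k/v_k\big)\qquad\text{as }(\mu,s)\to0,
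$$

and $Hv=0$. A shunt at a stiff source affects no voltage, so we may formally include the adjustment there too.

Let $Z=\oplus_aZ_a$. By (1), $sZ(s)\to UW$, where $Ux=[jv_ax_a]_a$ and $W\iota=[\Re(w_a^T\iota_a)]_a$. The matrix $WHU$ has the off-diagonal entries (2) and zero row sums, so it equals $L$. Therefore

$$
\det\big(I+\mu Z(\mu z)H_\mu(\mu z)\big)\to\det(I+UWH/z)=\det(I+L/z),
$$

locally uniformly for $z\neq0$. By Hurwitz's theorem, the left-hand side has zeros tending to each $-\ell\neq0$, with the same total multiplicity. They give the stated modes.

For the second claim, let there be $n$ units. Realise $H_\mu$ by a stable state-space model that is continuous in $\mu$, using states for the network and for the old and new loads. At $\mu=0$, the closed-loop state matrix is block triangular. It has $n$ zero eigenvalues, and all others have negative real part. For small $\mu>0$, the first claim places $n-1$ of these $n$ eigenvalues in the open left half-plane. The last stays at zero by rotational symmetry. ∎

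### B. Proof of Lemma 2

Let $\mathcal R\subset\mathbb C^2$ be the set of final values of cascades whose ideal voltages all lie in $\mathcal C$. It is convex and contains $p_k=(v_k,w_k)$ for $k=1,2,3$. If $p,p'\in\mathcal R$, it also contains $t_*p+(1-t_*)p'$ whenever this point has its voltage in $\mathcal C$. By (3), each point of $\mathbb C^2$ has unique complex barycentric coordinates with respect to the $p_k$.

*Step 1: $\mathcal R$ contains two distinct points with the same voltage.*

If the $v_k$ are collinear, one of them, say $v_3$, is a convex combination of the others. The same combination of $p_1,p_2$ has voltage $v_3$, and it differs from $p_3$ by (3).

Otherwise, take distinct convex combinations $p,p'$ near the centroid of the $p_k$. The voltage of $t_*p+(1-t_*)p'$ lies in the triangle $\mathcal C$. The barycentric coordinates of this point are not all real, because $t_*\notin\mathbb R$. It therefore differs from the real convex combination with the same voltage.

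*Step 2: every value of $w$ is reached.*

Call the common voltage $v^\circ$, and let $\mathcal K=\{w:(v^\circ,w)\in\mathcal R\}$. This set is convex, and

$$
t_*\mathcal K+(1-t_*)\mathcal K\subseteq\mathcal K. \tag{7}
$$

It contains two distinct points and their $t_*$-combination. These three points are not collinear, so $\mathcal K$ contains an open disc.

If $\mathcal K$ contains a disc of radius $R$, then by (7) it contains the concentric disc of radius $(|t_*|+|1-t_*|)R$. This factor exceeds one, since $t_*\notin\mathbb R$. Iterating gives $\mathcal K=\mathbb C$. ∎

### C. Proof of Lemma 3

Number the non-terminal nodes of both cascades $1,\dots,J-1$, with each node after the two that define it. Multiply the two defining branches of node $i$ by $\rho^i$. Join the final nodes of the two cascades by a branch $\rho^Jy_1$.

Divide Kirchhoff's current law at node $i$ by $\rho^i$. The result is the ideal relation for that node, plus terms with coefficients $\mathcal O(\rho)$. At $\rho=0$ these equations are triangular, with diagonal entries $y+y'\neq0$. Thus the map from terminal voltages to node voltages converges to the ideal map, with or without the joining branch.

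Remove the joining branch temporarily. The final node on side $a$ has open-circuit voltage $\theta_a(\rho)^Tv_a$ for some coefficient vector $\theta_a(\rho)$, and

$$
\theta_a(\rho)^Tv_a\to v_a^\circ,\qquad\theta_a(\rho)^Tw_a\to w_a^\circ.
$$

The scaled equations show that its Thévenin impedance is $z_a=\mathcal O(\rho^{1-J})$. By symmetry of the nodal admittance matrix, a current drawn at this node is supplied by the terminals in the proportions $\theta_a(\rho)$. The same holds on side $b$.

Restoring the branch therefore gives

$$
Y_{ab}=Y_{ba}^T=-\frac{\theta_a(\rho)\theta_b(\rho)^T}{\rho^{-J}y_1^{-1}+z_a+z_b}
=-\rho^Jy_1\big(1+\mathcal O(\rho)\big)\theta_a(\rho)\theta_b(\rho)^T.
$$

Divide all weights by $\rho^J$, which changes no voltage, and substitute into (2). ∎

### D. Proof of Theorem 4

Call the first unit $a$. Choose a terminal of the second source, with values $(v_0,w_0)$ and $v_0\ne0$. Take $v^\circ$ from Lemma 2, and choose $w^\circ$ so that

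$$
\Re\big(jy_1(w^\circ v_0+w_0v^\circ)\big)<0.
$$

Lemmas 2 and 3 give a weighted network with $\mathrm{tr}\,L=-L_{ab}-L_{ba}<0$, whose voltages are within $\varepsilon/2$ of the convex hull of the terminal voltages. The eigenvalues of $L$ are $0$ and $\mathrm{tr}\,L$. By Lemma 1, the interconnection is unstable for small $\mu$.

It remains to obtain a tie network. The voltages and $L$ depend continuously on the weights, so we may take the weights to be rational. Let $\mu\to0$ along a sequence for which every scaled weight is the reciprocal of an integer. Each branch is then a string of identical segments, and the voltages along it are convex combinations of its end voltages.

The load changes, the tie currents and the $H_\infty$ norm of the reduced admittance are all $\mathcal O(\mu)$. The interconnection is therefore $\varepsilon$-benign for small $\mu$. ∎

### E. Proof of Theorem 5

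By Lemma 1 and the last two paragraphs of Appendix D, it suffices to construct weighted networks with the required voltages and phase spectra.

Suppose first that $\Re(j\lambda y_i)<0$ for some $i$. Join a copy to a second copy, or to a stiff source, by a branch $y_i$, with both voltages equal to $1$. Then $\mathrm{tr}\,L<0$, which proves (a) and (b).

Otherwise, both $\Re(j\lambda y_i)$ are non-negative. They are not both zero, because $\lambda\neq0$ and $y_1,y_2$ span $\mathbb C$ over $\mathbb R$. Put

$$
y_{13}=2y_1+y_2,\qquad y_{23}=y_1+2y_2,\qquad\psi_k=\arg(j\lambda y_{k3}).
$$

The angles $\psi_1,\psi_2$ are distinct and lie in $(-\pi/2,\pi/2)$.

*A cluster of three copies.* Place copies at $v_1=v_2=1$ and $v_3=e^{j\vartheta}$, and join them by $y_{13}$ and $y_{23}$. The phase matrix has

$$
L_{k3}=-|\lambda y_{k3}|\cos(\psi_k+\vartheta),\qquad L_{3k}=-|\lambda y_{k3}|\cos(\psi_k-\vartheta),\qquad k=1,2.
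$$

Fix $\vartheta\in(0,\varepsilon/2)$ so small that $|\psi_k|+\vartheta<\pi/2$. By (F2), zero is a simple eigenvalue. Its positive left null vector $\xi$, normalised by $\sum\xi_k=1$, satisfies

$$
\frac{\xi_k}{\xi_3}=\frac{L_{3k}}{L_{k3}}=\frac{1+\tan\psi_k\tan\vartheta}{1-\tan\psi_k\tan\vartheta},\qquad k=1,2.
$$

Hence $\xi_1\ne\xi_2$. Since $v_1=v_2\ne v_3$ and $w_1=w_2=\lambda$, the pairs $(v_k,\xi_kw_k)$ satisfy (3).

*Joining groups.* Consider several groups, each of which is such a cluster, a single copy, or a stiff source. Give single copies and stiff sources the voltage $1$ and the weight $\xi=1$. Join the groups by a further weighted network, scaled by $\zeta$.

Kron reductions add for networks that share only terminals. The phase matrix is therefore $L^0+\zeta L^1$, with $L^0$ block diagonal. Apply (F1), taking the group indicator vectors as the columns of $E$ and the vectors $\xi$ as the rows of $\Xi$. The small eigenvalues are $\zeta\ell+o(\zeta)$, with $\ell\in\sigma(\Xi L^1E)$. By (2), $\Xi L^1E$ is the phase matrix obtained by treating each group as one unit with terminal pairs $(v_k,\xi_kw_k)$.

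For (a) and (b), take one cluster together with a single copy or a stiff source. The construction in Appendix D makes $\mathrm{tr}(\Xi L^1E)$ negative. For small $\zeta$, the full phase matrix then has an eigenvalue with negative real part.

For (c), take $n$ clusters. The voltage $v^\circ$ of Lemma 2 lies on the segment $[1,e^{j\vartheta}]$, so it is non-zero. For each ordered pair $a\ne b$, choose a cascade on cluster $a$ whose final value satisfies $\Re(jy_1w^\circ v^\circ)=A_{ab}$. Apply Lemma 3 to each unordered pair. This makes $\Xi L^1E$ arbitrarily close to $-A$. The claim follows with $T=1/(\mu\zeta)$, by taking first $\zeta$ and then $\mu$ small.

In every case, the terminal voltages are within $\varepsilon/2$ of $1$. The other voltages can be kept within $\varepsilon/2$ of their convex hull. ∎

### F. Proof of Proposition 6

Give each branch the complex weight $z=j\lambda y$. There is $c>0$, depending only on the two arguments, with $\Re z\ge c|z|$. Let $\mathcal Z=j\lambda Y$, with off-diagonal entries $-z_{kl}$, and put

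$$
a_{kl}=-L_{kl}=\Re(z_{kl}\bar v_kv_l).
$$

In cases 1 and 2, we have $\Re z_{kl}\ge c|z_{kl}|$, using (F3) in case 1. For small $\varepsilon_0$, (F2) applies.

For the other cases, let $\mathcal E(x)=\sum_{k<l} e_{kl}(x_k-x_l)^2$ be the Kron-reduced form for the positive weights $|z|$. For real $x,x'$,

$$
\Re(x^T\mathcal Zx)\ge c\,\mathcal E(x),\qquad|x'^T\mathcal Zx|\le c^{-1}\sqrt{\mathcal E(x)\mathcal E(x')}. \tag{8}
$$

To see this, write $\nabla$ for the difference across a branch. Let $F$ extend $x$ and satisfy Kirchhoff's law at the interior nodes, and put $D=\sum|z||\nabla F|^2$. Then $x^T\mathcal Zx=\sum z|\nabla F|^2$ has real part at least $cD\ge c\,\mathcal E(x)$. Testing with the minimising extension of $x'$ gives $|x'^T\mathcal Zx|\le\sqrt{D\,\mathcal E(x')}$. Taking $x'=x$ shows that $D\le c^{-2}\mathcal E(x)$, and (8) follows.

In case 3, $L=\Re\mathcal Z$, so (8) proves the claim. One copy is trivial. For two copies, $\mathrm{tr}\,L=2\Re(z_{12})\Re(\bar v_1v_2)>0$.

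For three copies, label the terminals so that $P=e_{12}$ is the largest reduced weight, and put $p=e_{13}+e_{23}\le2P$. All constants below depend only on $c$. By (8),

$$
z_{12}=\mathcal O(P),\qquad z_{13},z_{23}=\mathcal O(\sqrt{Pp}),\qquad z_{13}+z_{23}=\mathcal O(p). \tag{9}
$$

We next bound the current at terminal 3. Let $F=v-v_3$ on all nodes, so that $|F|\le2\varepsilon_0$. Let $G$ be the minimising real extension of $(0,0,1)$, so that $\sum|z||\nabla G|^2=p$. Write $\langle\cdot\rangle$ for the average over the two ends of a branch, and put $X^2=\sum|z|\langle G^2\rangle|\nabla F|^2$.

The function $G^2\bar F$ vanishes at all terminals. Hence

$$
0=\sum z\,\nabla F\,\big(\langle G^2\rangle\nabla\bar F+\langle\bar F\rangle\nabla(G^2)\big).
$$

Since $|\nabla(G^2)|\le2\langle G^2\rangle^{1/2}|\nabla G|$, this gives $cX^2\le4\varepsilon_0X\sqrt p$. Consequently,

$$
|z_{13}(v_3-v_1)+z_{23}(v_3-v_2)|=\Big|\sum z\,\nabla F\,\nabla(G^2)\Big|\le2X\sqrt p\le8\varepsilon_0p/c.
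$$

Together with (9), this yields

$$
z_{13}(v_1-v_2)=\mathcal O(\varepsilon_0p). \tag{10}
$$

The characteristic polynomial of $L$ is $\ell(\ell^2-\ell\,\mathrm{tr}\,L+\tau)$, where

$$
\begin{aligned}
\tau={}&(a_{12}+a_{21})(a_{31}+a_{32})+a_{12}(a_{13}+a_{23})+(a_{21}-a_{12})a_{13}\\
&+a_{13}a_{23}+a_{13}a_{32}+a_{23}a_{31}.
\end{aligned}
$$

Compare each term with its value at equal voltages. Each $a_{kl}$ changes by $\mathcal O(\varepsilon_0|z_{kl}|)$. By (9) and (10), the sums $a_{31}+a_{32}$ and $a_{13}+a_{23}$ change by $\mathcal O(\varepsilon_0p)$. Also,

$$
(a_{21}-a_{12})a_{13}=\mathcal O(P|v_1-v_2||z_{13}|)=\mathcal O(\varepsilon_0Pp).
$$

Thus $\tau$ changes by $\mathcal O(\varepsilon_0Pp)$, and $\mathrm{tr}\,L$ changes by $\mathcal O(\varepsilon_0P)$.

At equal voltages, (8) gives $\tau\ge3c^2Pp$ and $\mathrm{tr}\,L\ge2cP$. Both quantities therefore stay positive for small $\varepsilon_0$, which proves the claim. ∎

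### G. Proof of Lemma 7

Linearise the power-flow equations with $\Delta v_k=v_k(u_k+jx_k)$, for real $x,u$. This gives

$$
\Delta P_k-j\Delta Q_k=2(P_k-jQ_k)u_k+\sum_l\bar v_ky_{kl}v_l\big[(u_k-u_l)+j(x_k-x_l)\big].
$$

Multiplication by $\lambda_k$ corresponds to applying $\Lambda_k$. Hence

$$
\widetilde K_k(0)e_1=0,\qquad N_{kl}(0)=\begin{bmatrix}A_{kl}&B_{kl}\\-B_{kl}&A_{kl}\end{bmatrix}.
$$

Because $\lambda$ is a left null vector, the first components of the left-hand sides of (4) sum to zero at $s=0$, for every $\phi$. The coefficients of $x_k$ and $u_k$ give

$$
\sum_l(A_{kl}-A_{lk})=0,\qquad e_1^T\widetilde K_k(0)e_2+\nu_k=0. \tag{11}
$$

The second equation gives the stated form of $\widehat K_k(0)$.

It suffices to prove (5) for real $\phi$, since the complex case follows by separating real and imaginary parts. The terms containing $A$ are

$$
\frac12\sum_{k,l}A_{kl}\big(\|\phi_k-\phi_l\|^2+\|\phi_k\|^2-\|\phi_l\|^2\big)=\sum_{\text{lines}}c_{kl}\|\phi_k-\phi_l\|^2,
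$$

by the first equation in (11). On each line, the terms containing $B$ and $\nu$ contribute

$$
2f_{kl}(u_kx_l-x_ku_l-u_kx_k+u_lx_l)=-2f_{kl}(x_k-x_l)(u_k+u_l).\qquad∎
$$

### H. Proof of Theorem 8

Let $M(s)\phi=0$, and put $D=\sum_{\text{lines}}c_{kl}\|\phi_k-\phi_l\|^2$. By (4) and (5),

$$
\begin{aligned}
0={}&\sum_k\phi_k^*(\mathrm{He}\,\widehat K_k)\phi_k+D-2\sum_{\text{lines}}f_{kl}\Re\big[(\bar x_k-\bar x_l)(u_k+u_l)\big]\\
&+\Re\sum_{k,l}\phi_k^*\big(N_{kl}(s)-N_{kl}(0)\big)(\phi_k-\phi_l).
\end{aligned}\tag{12}
$$

We use the elementary inequality

$$
\|p-p'\|^2\ge(1-t)\|p\|^2+(1-t^{-1})\|p'\|^2,\qquad t>0. \tag{13}
$$

Split $D$ into $(1-3\eta)D$ and three copies of $\eta D$.

First, combine $(1-3\eta)D$ with the terms containing $f$. Complete the square in $x_k-x_l$, use $|u_k+u_l|^2\le2|u_k|^2+2|u_l|^2$, and apply (13) to $u_k-u_l$ with $t=h_l/h_k$. The result is at least $-\sum_k\alpha_k|u_k|^2$.

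Second, each summand in the last line of (12) is at least

$$
-\frac{\eta c_{kl}}2\|\phi_k-\phi_l\|^2-\frac{\|N_{kl}(s)-N_{kl}(0)\|^2}{2\eta c_{kl}}\|\phi_k\|^2.
$$

One copy of $\eta D$ cancels the sum of the first terms. Apply (13) to another copy, with $t=g_l/g_k$. Together these contributions are at least $-\sum_k\gamma_k\|\phi_k\|^2$.

Third, (4) and the Cauchy–Schwarz inequality give

$$
\beta_k\|\widetilde K_k\phi_k\|^2\le\frac\eta3\sum_lc_{kl}\|\phi_k-\phi_l\|^2.
$$

The last copy of $\eta D$ is therefore at least $\sum_k\beta_k\|\widetilde K_k\phi_k\|^2+\eta D/3$.

Substituting these bounds into (12) gives

$$
0\ge\sum_k\phi_k^*\Pi_k(s)\phi_k+\frac\eta3D.
$$

Every term is non-negative, so all vanish. Since the network is connected, the $\phi_k$ are equal. They vanish at the node where $\Pi_k>0$, so $\phi=0$. ∎

### I. Proof of Corollary 9

For $\Re s\ge0$, choose $g_k=1+th_k$, with $t=t_1\Re s+t_2|s|^2$. Then

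$$
\gamma_k=r_k|s|^2-\eta tq_k+\mathcal O\big(|s|\Re s+|s|^3\big).
$$

The first component of $\widetilde K_k\phi_k$ is $d_ksx_k-\nu_ku_k$, up to an error $\mathcal O(|s|)(|sx_k|+|u_k|)$. Using $\Re(s^2)=2(\Re s)^2-|s|^2$, we obtain

$$
\begin{aligned}
\phi_k^*\Pi_k\phi_k\ge{}&\big(d_k+\eta t_1q_k-\mathcal O(|s|)\big)\Re s\,|x_k|^2\\
&+\big(\beta_kd_k^2-m_k-r_k+\eta t_2q_k\big)|sx_k|^2+(\kappa_k-\alpha_k)|u_k|^2\\
&-\big(|a_k|+|b_k|+2\beta_k|d_k\nu_k|\big)|sx_k||u_k|-\mathcal O(|s|)\big(|sx_k|^2+|u_k|^2\big).
\end{aligned}
$$

All error constants depend only on $\eta,t_1,t_2$ and the local data. By (6), the quadratic form in $(|sx_k|,|u_k|)$ is positive definite. Hence there is $\omega_k>0$ such that $\Pi_k(s)>0$ for $\Re s\ge0$ and $0<|s|\le\omega_k$. Theorem 8 excludes zeros in the stated punctured half-disc.

At $s=0$, we have $\Pi_k(0)\ge(\kappa_k-\alpha_k)e_2e_2^T$. The last inequality of Appendix H then shows that the kernel of $M(0)$ is spanned by the rotation $\mathbf 1\otimes e_1$.

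Pairing $M'(0)(\mathbf 1\otimes e_1)$ with the left null vector gives $\sum_kd_k$. This is positive by (6), because $\sum_kq_k=0$. By Jacobi's formula, the zero of $\det M$ at the origin is simple. ∎
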